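\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Ex}{\mathbb{E}}

\title{Covariate adjustment in case-control studies\\ and the law of total variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Chen, Ying and Zhang compared the Pitman efficiencies of the marginal, adjusted and constrained maximum likelihood tests in case-control studies with a non-confounding covariate. Their theorem in favour of the constrained test is a rare-disease expansion obtained by computer algebra. This note proves both of their efficiency theorems by hand. Up to a common factor, the efficacy of the constrained test is the variance of a single residual, and the other two efficacies are components of that variance. The constrained test therefore dominates at every prevalence, by an amount given in closed form. The expansion follows at once, with a correction to its printed coefficient.
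\end{abstract}

\noindent KEY WORDS: Case-control design; Constrained maximum likelihood; Efficient score; Pitman efficiency; Variance decomposition.

\section{Introduction}

In prospective logistic regression, adjusting for a risk factor that is independent of the exposure inflates the variance of the estimated exposure effect, yet improves the test \citep{rj}. Under case-control sampling the test can get worse, particularly for a rare disease \citep{kf,pds}. Knowledge of the prevalence offers a remedy. \citet{zaitlen} used it in a liability threshold model, and \citet{zcrc} imposed it, together with independence, as a constraint on the retrospective likelihood.

\citet{zcyz} gave the theory for a binary exposure and a binary covariate. They found the efficiency of the marginal test relative to the adjusted test. They also showed that its efficiency relative to the constrained test is $1+\tau\rho^2+o(\rho^2)$, with $\tau\le0$, as the baseline odds $\rho$ tends to zero. Their proof is the only one we know. It derives the bias of the marginal estimator and all three variances at a general effect size. It then uses Mathematica to invert a $4\times4$ information matrix and differentiate the result twice in the prevalence.

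Our proof works at the null hypothesis from the start. We use the prevalence constraint to eliminate the intercept, and we centre the exposure. The constraint then drops out of the two scores that matter, and only a $2\times2$ matrix has to be inverted. No result of \citet{zcyz} is used. We obtain both efficiency theorems, an exact formula in place of the expansion, and dominance of the constrained test at all prevalences. We also find that the value of $\tau$ printed in their arXiv version has a superfluous term, which does not affect its sign. Their separate theorem on a misspecified prevalence is not treated here.

\section{Models and Approaches}

Let $D$, $E$ and $X$ be binary indicators of disease, exposure and covariate, with population means $f$, $\pi$ and $\theta$ in $(0,1)$. In the population, $E$ and $X$ are independent and
\begin{equation}\label{model}
\logit\pr(D=1\mid X,E)=\alpha+\beta X+\gamma E .
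\end{equation}
We observe $(X,E)$ in independent random samples of $nw$ cases and $n(1-w)$ controls, where $w\in(0,1)$ is fixed. Put $\nu=w/(1-w)$, $\rho=e^\alpha$ and $v=\pi(1-\pi)$.

Three Wald statistics for $H_0:\gamma=0$ are compared. The statistic $T_M$ of method \textsc{Mar} is based on the sample log odds ratio $\hat\gamma_M$ of $D$ and $E$. The statistic $T_A$ of \textsc{Adj} is based on the estimator $\hat\gamma_A$ from an ordinary logistic regression of $D$ on $X$ and $E$. The statistic $T_{AC}$ of \textsc{AdjCon} is based on the estimator $\hat\gamma_{AC}$ obtained by maximizing the retrospective likelihood $\prod\pr(X,E\mid D)$ over $(\alpha,\beta,\gamma,\theta,\pi)$, subject to $\pr(D=1)$ being equal to its true value $f$.

Efficiency has the same meaning as in \citet{zcyz}. Fix $\alpha,\beta,\theta,\pi$. Suppose that an estimator has limit $\mu(\gamma)$, where $\mu$ is smooth and $\mu(0)=0$, and that
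\begin{equation}\label{an}
n^{1/2}\{\hat\gamma-\mu(\gamma)\}\to N(0,\sigma^2)\quad\text{in distribution under }\gamma=cn^{-1/2},
\end{equation}
for every $c$, with $\sigma^2$ the null variance. The \emph{efficacy} of its Wald statistic is $\eff(T)=\mu'(0)^2/\sigma^2$, and Pitman's asymptotic relative efficiency is $e_P(T_1,T_2)=\eff(T_1)/\eff(T_2)$.

\section{Main Results}

Section~\ref{s:eff} expresses the three efficacies through one random variable. Section~\ref{s:are} evaluates their ratios.

\subsection{Efficacies as variance components}\label{s:eff}

We keep $\pr$ for the population. The symbols $\Ex$ and $\var$ refer to a subject drawn at random from the \emph{pooled case-control sample under $H_0$}, so that $\Ex D=w$. Under $H_0$ the exposure is independent of $(D,X)$ in the population, and selection depends on $D$ alone. Hence, in the pooled sample too,
\begin{equation}\label{indep}
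E\text{ is independent of }(D,X),\text{ with mean }\pi\text{ and variance }v .
\end{equation}
Define the residual of disease status from its \emph{population} risk,
\[
R=D-p_X,\qquad p_i=e^{\alpha+\beta i}/(1+e^{\alpha+\beta i}).
\]

\begin{lemma}\label{lem}
All three estimators satisfy \eqref{an}, and
\[
\eff(T_M)=v\var\{\Ex(R\mid D)\},\quad
\eff(T_A)=v\,\Ex\{\var(R\mid X)\},\quad
\eff(T_{AC})=v\var(R).
\]
\end{lemma}

Thus \textsc{Mar} uses the variation of $R$ between cases and controls, \textsc{Adj} uses its variation within covariate strata, and \textsc{AdjCon} uses all of it.

\subsection{Asymptotic relative efficiencies}\label{s:are}

Write $b=e^\beta$ and
\begin{gather*}
m=1-\theta+\theta b,\qquad k=\theta(1-\theta)(b-1)^2,\qquad b_1=\theta+(1-\theta)b,\qquad b_2=b/m,\\
\phi=\Big(\frac{1+b\rho}{1+\rho}\Big)^{1/2},\qquad
S_d=(1-\theta)\phi+b^d\theta\phi^{-1}\ \ (d=0,1),\qquad G=S_1^2+\nu bS_0^2 .
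\end{gather*}
Here $k\ge0$, and $k=0$ exactly when $\beta=0$, that is, when $X$ and $D$ are independent. The first theorem and its corollary are Theorem~3.3 and Corollary~3 of \citet{zcyz}.

\begin{theorem}\label{t1}
At every prevalence, $e_P(T_M,T_A)=\zeta^2\lambda$, where
\[
\zeta=\frac{b_1b_2\rho^2+2b_2\rho+1}{b_1b_2\rho^2+(b_1+b_2)\rho+1},\qquad
\lambda=1+\frac{wk}{G}\ge1 .
\]
\end{theorem}

\begin{corollary}\label{c1}
As $\rho\to0$, $e_P(T_M,T_A)=\lambda_0+O(\rho)$, where $\lambda_0=1+wk/(m^2+\nu b)\ge1$, with equality if and only if $\beta=0$.
\end{corollary}

The second theorem extends their Theorem~3.4 from rare diseases to all diseases.

\begin{theorem}\label{t2}
At every prevalence, $e_P(T_A,T_{AC})\le1$ and
\begin{equation}\label{exact}
e_P(T_M,T_{AC})=\bigg\{1+\frac{kG\rho^2}{wm^2(b_1b_2\rho^2+2b_2\rho+1)^2}\bigg\}^{-1}\le1 .
\end{equation}
In particular, as $\rho\to0$,
\begin{equation}\label{tau}
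e_P(T_M,T_{AC})=1+\tau\rho^2+O(\rho^3),\qquad
\tau=-\frac{k(1+1/\nu)(m^2+\nu b)}{m^2}\le0 .
\end{equation}
The inequalities in \eqref{exact} and \eqref{tau} are equalities if and only if $\beta=0$.
\end{theorem}

The coefficient printed in \citet{zcyz} is $\tau-2k(1-\theta+\theta b^2)/m^2$. It has the same sign and the same zeros as $\tau$, but it is incorrect when $\beta\ne0$. Appendix~\ref{a:disc} locates the extra term.

\appendix
\section*{Appendix}

Appendix~\ref{a:lem} contains all of the statistical argument. Appendices~\ref{a:t1} and~\ref{a:t2} deduce the theorems from the $2\times2$ table of $D$ and $X$. Appendix~\ref{a:disc} is commentary and is not needed for the proofs.

\section{Proof of Lemma \ref{lem}}\label{a:lem}

We first compute the efficacies, and then check the usual regularity conditions.

\medskip\noindent\emph{The constrained test.}
Write the linear predictor in \eqref{model} as
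\[
\eta=a+\beta X+\gamma(E-\pi),\qquad a=\alpha+\gamma\pi,
\]
and let $s=(\gamma,\pi,\beta,\theta)$. The prevalence $F(a,s)$ is the population mean of $e^\eta/(1+e^\eta)$. It increases from $0$ to $1$ in $a$, with positive derivative, so the constraint $F=f$ determines $a$ as a smooth function of $s$ and $f$. This holds for $\beta=0$ as well. At $\gamma=0$, $F$ does not depend on $\pi$. Also, $\partial F/\partial\gamma$ is then the population mean of $p_X(1-p_X)(E-\pi)$, which is zero by independence. Therefore
\[
\partial a/\partial\gamma=\partial a/\partial\pi=0\quad\text{at }\gamma=0 .
\]
One subject contributes the log likelihood
\[
D\eta-\log(1+e^\eta)+\log\{\theta^X(1-\theta)^{1-X}\}+\log\{\pi^E(1-\pi)^{1-E}\}-\log\{f^D(1-f)^{1-D}\},
\]
whose last term is known. At $\gamma=0$ the scores for $\gamma$ and $\pi$ are thus
\[
U_\gamma=(E-\pi)R,\qquad U_\pi=(E-\pi)/v .
\]
The scores for $\beta$ and $\theta$ are functions of $(D,X)$ alone, so by \eqref{indep} they are orthogonal to $U_\gamma$ and $U_\pi$. The information matrix per subject is therefore block diagonal, and its $(\gamma,\pi)$ block is
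\[
\begin{pmatrix} v\,\Ex R^2&\Ex R\\ \Ex R&1/v\end{pmatrix}.
\]
The determinant is $\var(R)$, so the first diagonal entry of the inverse is $\sigma_{AC}^2=1/\{v\var(R)\}$. Since $\mu_{AC}(\gamma)=\gamma$, we get $\eff(T_{AC})=v\var(R)$.

\medskip\noindent\emph{The adjusted test.}
In the pooled sample, \eqref{model} holds with a shifted intercept. We use the classical result of \citet{pp}: under case-control sampling the logistic slope estimators are consistent, and their asymptotic covariance is the slope block of the inverse of the ordinary logistic information matrix. Centring $E$ changes only the intercept, so we may take the regressors to be $Z=(1,X,E-\pi)^{\mathrm T}$. Under $H_0$ the information per subject is $\Ex\{\var(D\mid X)ZZ^{\mathrm T}\}$. By \eqref{indep} its last row is $(0,\,0,\,v\,\Ex\{\var(D\mid X)\})$. As $D-R$ is a function of $X$,
\[
\eff(T_A)=v\,\Ex\{\var(D\mid X)\}=v\,\Ex\{\var(R\mid X)\}.
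\]

\medskip\noindent\emph{The marginal test.}
Bayes' rule and the independence of $E$ and $X$ give
\begin{equation}\label{reverse}
\logit\pr(E=1\mid D,X)=\logit\pi+\gamma D-\log\frac{1+e^{\alpha+\beta X+\gamma}}{1+e^{\alpha+\beta X}}
=\logit\pi+\gamma R+O(\gamma^2).
\end{equation}
So $\pr(E=1\mid D,X)=\pi+\gamma vR+O(\gamma^2)$. The law of $X$ given $D$ is within $O(\gamma)$ of its null value, and averaging over it gives $\pr(E=1\mid D)=\pi+\gamma v\,\Ex(R\mid D)+O(\gamma^2)$. Now $\hat\gamma_M$ is the difference between the empirical logits of exposure in cases and in controls. Hence
\[
\mu_M'(0)=\Ex(R\mid D=1)-\Ex(R\mid D=0),\qquad
\sigma_M^2=\frac1{vw}+\frac1{v(1-w)}=\frac1{v\var(D)} .
\]
Since $D$ is binary, $\eff(T_M)=v\var(D)\mu_M'(0)^2=v\var\{\Ex(R\mid D)\}$.

\medskip\noindent\emph{Regularity.}
Let $\hat q$ be the vector of cell proportions in the two samples. By the multinomial central limit theorem and the delta method, \eqref{an} holds for any estimator that is a smooth function of $(\hat q,f)$ near its null limit. Smoothness is evident for $\hat\gamma_M$. For $\hat\gamma_A$ it follows from the implicit function theorem, because the logistic log likelihood has a negative definite Hessian everywhere.

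For $\hat\gamma_{AC}$ we argue as in \citet{birch}. Let $q(s,f)$ be the vector of model cell probabilities, and $s_0$ the null parameter value. Mixing the case and control distributions with weights $f$ and $1-f$ recovers the population table, in which $\theta,\pi$ are margins and $\beta,\gamma$ are conditional log odds ratios. So $s$ is a smooth function of $(q,f)$. It follows that $\partial q/\partial s$ has full rank, and the information is nonsingular. Next, let $(\hat q,f)$ be near its null limit. Any $s$ with likelihood at least that of $s_0$ has $q(s,f)$ near $\hat q$ in Kullback--Leibler divergence, and so lies near $s_0$. The maximum is therefore attained near $s_0$, and the implicit function theorem applied to the score equation shows that the maximizer is smooth in $(\hat q,f)$. It equals $s$ when $\hat q=q(s,f)$, so $\mu_{AC}(\gamma)=\gamma$. Linearizing the score equation gives the inverse information as its asymptotic covariance. \qed

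\section{Proof of Theorem \ref{t1} and Corollary \ref{c1}}\label{a:t1}

Let $\theta_d=\pr(X=1\mid D=d)$ under $H_0$. By Bayes' rule, $\theta_d=b^d\theta\phi^{-1}/S_d$ and $1-\theta_d=(1-\theta)\phi/S_d$. Hence
\begin{align}
\theta_1-\theta_0&=\theta_1(1-\theta_0)-\theta_0(1-\theta_1)=\frac{\theta(1-\theta)(b-1)}{S_0S_1},\label{between}\\
\Ex\{\var(X\mid D)\}&=w\theta_1(1-\theta_1)+(1-w)\theta_0(1-\theta_0)=\frac{(1-w)\theta(1-\theta)G}{(S_0S_1)^2}.\label{within}
\end{align}
Put $N=(1+\rho)(1+b\rho)$. Then $N^{1/2}S_d=(1-\theta)(1+b\rho)+b^d\theta(1+\rho)$, which is $1+b_1\rho$ for $d=0$ and $m(1+b_2\rho)$ for $d=1$. As $p_1-p_0=(b-1)\rho/N$, we have
\begin{equation}\label{risk}
\frac{p_1-p_0}{S_0S_1}=\frac{(b-1)\rho}{m(1+b_1\rho)(1+b_2\rho)} .
\end{equation}
By \eqref{between}, \eqref{risk} and the identity $k=m(b_1-b_2)$,
\begin{equation}\label{slope}
\Ex(R\mid D=1)-\Ex(R\mid D=0)=1-(p_1-p_0)(\theta_1-\theta_0)
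=1-\frac{(b_1-b_2)\rho}{(1+b_1\rho)(1+b_2\rho)}=\zeta .
\end{equation}
Lemma~\ref{lem} now gives $e_P(T_M,T_A)=\zeta^2\var(D)/\Ex\{\var(D\mid X)\}$. Regression on a binary variable is linear. So, with $r$ the correlation of $D$ and $X$ in the pooled sample,
\[
\frac{\var(D)}{\Ex\{\var(D\mid X)\}}=\frac1{1-r^2}=\frac{\var(X)}{\Ex\{\var(X\mid D)\}}
=1+\frac{w(1-w)(\theta_1-\theta_0)^2}{\Ex\{\var(X\mid D)\}}=1+\frac{wk}{G},
\]
by \eqref{between} and \eqref{within}. This proves the theorem. The corollary follows because $\zeta=1+O(\rho)$ and $G=m^2+\nu b+O(\rho)$. \qed

\section{Proof of Theorem \ref{t2}}\label{a:t2}

By Lemma~\ref{lem} and the law of total variance, conditioning first on $X$ and then on $D$,
\[
e_P(T_A,T_{AC})=1-\frac{\var\{\Ex(R\mid X)\}}{\var(R)}\le1,\qquad
\frac1{e_P(T_M,T_{AC})}=1+\frac{\Ex\{\var(R\mid D)\}}{\var\{\Ex(R\mid D)\}} .
\]
The last denominator is $w(1-w)\zeta^2$ by \eqref{slope}. Since $R=D-p_0-(p_1-p_0)X$, equations \eqref{within} and \eqref{risk} show that the last numerator is
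\[
(p_1-p_0)^2\,\Ex\{\var(X\mid D)\}=\frac{(1-w)kG\rho^2}{m^2(1+b_1\rho)^2(1+b_2\rho)^2}.
\]
Dividing gives \eqref{exact}. Substituting $G=m^2+\nu b+O(\rho)$ and $1/w=1+1/\nu$ gives \eqref{tau}. In each case equality holds exactly when $k=0$. \qed

\section{Additional discussion}\label{a:disc}

The proof explains the form of the results. \textsc{Mar} discards the variation in risk among cases and among controls. For a rare disease the risks are of order $\rho$, so the loss is of order $\rho^2$. \textsc{Adj} discards the variation of $\Ex(R\mid X)$, the gap between the sample and population risks. This gap vanishes when $w=f$. \textsc{Adj} is then fully efficient and at least as good as \textsc{Mar}, in agreement with \citet{rj}.

The discrepancy in $\tau$ can be traced as follows. We have $\sigma_{AC}^2/\sigma_M^2=e_P(T_M,T_{AC})/\zeta^2$, so Theorem~\ref{t2} gives
\begin{equation}\label{check}
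\frac{\sigma_{AC}^2}{\sigma_M^2}=1+\frac{2k}{m}\rho+\Big\{\tau+\frac{k(k-4b)}{m^2}\Big\}\rho^2+O(\rho^3).
\end{equation}
Appendix~F of \citet{zcyz} expands this ratio in powers of $f=m\rho-(1-\theta+\theta b^2)\rho^2+O(\rho^3)$. Its linear term, $2kf/m^2$, agrees with \eqref{check}. However, the expression given there for the $f^2$ term already equals the whole $\rho^2$ term of \eqref{check}. The contribution $-2k(1-\theta+\theta b^2)\rho^2/m^2$ of the linear term is thus counted twice. For example, take $\theta=1/2$, $b=3$ and $\nu=1$. Their $f^2$ term and our $\rho^2$ term are both $-25\rho^2/4$ to this order, and the linear term contributes $-5\rho^2/2$. Accordingly $\tau=-7/2$, while the printed formula gives $-6$. These remarks and all numbering refer to the arXiv version; we have not checked the supplement to the journal version.

Several ingredients have precedents. The statistic of \citet{zaitlen} correlates the exposure with a residual liability computed from population prevalences, and $R$ is its logistic counterpart. Treating the exposure as the response, as in \eqref{reverse}, was discussed in this context by \citet{clayton}. The slope $\zeta$ is the attenuation factor for an omitted covariate studied by \citet{nj}. General likelihood and efficient score theory under exposure-covariate independence is developed in \citet{cc} and \citet{ma}. That a maximum likelihood test should dominate is expected from standard theory, and Lemma~\ref{lem} shows that $e_P(T_M,T_{AC})$ is the squared correlation of $D$ and $R$, an instance of the principle of \citet{ve}. What this note adds is the reduction of the three efficacies to components of one variance, and the exact comparison that follows.

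\end{document}
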